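# A Dichotomy for Generalized Paige–Tarjan Refinement on Closed Fragments of CTL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Paige–Tarjan algorithm (GPT) of Ranzato and Tapparo computes the coarsest partition of a finite Kripke structure that strongly preserves a given temporal language. Each step looks for a refiner among exponentially many candidates. We determine when this cost can be avoided, for all *closed* fragments of CTL\*. Such a language has all Boolean connectives on state formulae. Its path formulae come from a set of shapes in which operators may be deleted and nested operators may also be conjoined. This covers every fragment given by unnested shapes and every fragment obtained by restricting the path operators or their nesting depth.

The presence or absence of ten shapes decides the complexity. In one case, an explicit instance of GPT runs in polynomial time. In the other, state equivalence is coNP-hard on structures with arbitrarily many labels, and the least size of a strongly preserving partition of $n$ states cannot be approximated within $n^{1-\varepsilon}$ unless P = NP. The complexity is not monotone in the language: path formulae built from $F$ and $G$ give a coNP-hard problem at nesting depth one and a polynomial one at every greater depth. For the operator fragments of CTL we also show that the problem is either solvable in Paige–Tarjan time or as hard as triangle detection.

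## 1 Introduction

**Motivations.** The algorithm of Paige and Tarjan [13] computes bisimulation equivalence, which on finite Kripke structures is the equivalence induced by CTL\* [4]. Specifications that use fewer operators may admit a much coarser partition. Ranzato and Tapparo [15] therefore generalized the algorithm to arbitrary inductively defined languages. Their scheme, GPT, has the Paige–Tarjan and Groote–Vaandrager [10] algorithms as instances, and it gave them a new polynomial algorithm for the language generated by $EF$. Correctness is proved once for all languages that contain propositional logic, but efficiency has to be established separately for each. We ask which languages admit an efficient instance of GPT, and whether any other algorithm can succeed on the rest.

**The GPT Algorithm.** On partitions, GPT looks for an operator $f$ and unions of blocks $Q_1,\dots,Q_k$ such that $f(Q_1,\dots,Q_k)$ is not a union of blocks. It splits the partition along this set and repeats. There are fewer splits than states, so the difficulty lies in finding the *refiner* $Q_1,\dots,Q_k$. For $EX$, $EU$ and $EF$, single blocks suffice [15]. This already fails for $EG$. If a structure consists of two cycles labelled $xy$ and $xz$, then $EG$ of each single block is empty, while $EG(x\cup y)$ separates the two $x$-states.

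**Main Results.** We describe a fragment of CTL\* by a set of *shapes*, which are path formulae with holes for state formulae. The fragment is *closed* if deleting an operator from a shape gives another of its shapes, and if a temporal shape can be conjoined with any temporal shape nested in it. Write $R$ for release, $F^\infty$ for "infinitely often" and $G^\infty$ for "almost always". Call a closed fragment *wild* if it contains none of the shapes
$$X,\qquad U,\qquad R\wedge F,\qquad R\wedge F^\infty,\qquad G(\Box\vee G\Box)\wedge F,$$
and it contains $G\wedge F$, or $G\wedge F^\infty$, or $G^\infty\wedge F^\infty$, or $G^\infty$ without $G$. Call it *tame* otherwise. Theorem 3.2 states the following.

1. For every tame fragment, finite or infinite, GPT can be restricted to polynomially many explicit candidate refiners and runs in polynomial time.
2. For every wild fragment, state equivalence is coNP-hard when the number of labels is unbounded. Unless P = NP, no polynomial algorithm finds a strongly preserving partition within a factor $n^{1-\varepsilon}$ of the optimum.

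Thus, unless P = NP, an instance of GPT is polynomial for a closed fragment whenever any algorithm is.

The main work is in the upper bound. For a state $t$ we build formulae from the set of blocks through which $t$ can leave its own block, in such a way that $t$ fails them. If these formulae cause no split, all states equivalent to $t$ fail them too. We then show that any witness path from such a state can be edited, by inserting and deleting blocks, into a witness path from $t$.

As consequences, the single operator $AF^\infty$ and the single operator "fair $EG$" each induce a coNP-complete equivalence. In contrast, the equivalence of the whole next-free and until-free part of CTL\* is computable in polynomial time.

## 2 Background

### 2.1 Notation and Preliminaries

**Kripke Structures.** A Kripke structure $(\Sigma,\to,\ell)$ is finite and total, with $n$ states and $m$ transitions. The atomic propositions are part of the input. $P_\ell$ is the partition induced by the labelling, and $\overline Q=\Sigma\setminus Q$. Paths are infinite unless they are called finite or given an endpoint.

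**Words.** For an infinite word $w=w_0w_1\cdots$ we write $w^i=w_iw_{i+1}\cdots$. The sets of letters that occur in $w$, and that occur infinitely often, are $\mathrm{alph}(w)$ and $\inf(w)$. Two words are *stutter equivalent* if they differ only in the lengths of finite runs of equal letters.

**Shapes.** Shapes are given by the grammar
$$\varphi::=\Box\mid F^\infty\Box\mid G^\infty\Box\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid X\varphi\mid F\varphi\mid G\varphi\mid\varphi\,U\varphi\mid\varphi\,R\,\varphi,$$
where $\wedge$ and $\vee$ are associative and commutative. Filling the holes $\Box$ independently with sets of states gives a path formula with the usual non-strict semantics. Here $F^\infty=GF$ and $G^\infty=FG$, and $\varphi\,R\,\psi$ says that $\psi$ holds forever or up to and including a position where $\varphi$ holds.

We treat $F^\infty$ and $G^\infty$ as operators in their own right, so a formula without $F$ may contain $F^\infty$. Formulae with one of these two roots are *limit formulae*. A shape or formula is *temporal* if its root is not a hole, $\wedge$ or $\vee$.

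$E\varphi$ is the set of states that have a path satisfying $\varphi$. We use three standard facts [5]:

- Formulae without $X$ do not distinguish stutter equivalent words.
- Each state of $E\varphi$ has an ultimately periodic witness path.
- For a fixed shape, $E\varphi$ is computable in $O(m)$ time.

### 2.2 Strong Preservation

A set $\Phi$ of shapes generates the language
$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid E\varphi(\psi_1,\dots,\psi_k)\qquad(\varphi\in\Phi).$$
Universal path quantifiers are available by duality. Let $P_\Phi$ be the partition into classes of states that satisfy the same formulae. A partition is *strongly preserving* if it refines $P_\Phi$.

Given a partition $P$, a *$P$-set* is a union of blocks, and $[s]$ is the block of $s$. An *instance* is a shape of $\Phi$ whose holes are filled with $P$-sets. $P$ is *stable* if $E\varphi$ is a $P$-set for every instance $\varphi$. *Splitting* $P$ by $\varphi$ intersects its blocks with $E\varphi$ and with $\overline{E\varphi}$. The following lemma is the correctness of GPT on partitions [15, Section 4.4].

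**Lemma 2.1.** *$P_\Phi$ is the coarsest stable refinement of $P_\ell$. It refines every partition obtained from $P_\ell$ by successive splits. In particular, such a partition equals $P_\Phi$ as soon as it is stable.*

*Proof.* If $P$ is a stable refinement of $P_\ell$, then by induction every formula denotes a $P$-set, so $P$ refines $P_\Phi$. Since $\Sigma$ is finite, the blocks of $P_\Phi$ are definable, so $P_\Phi$ is stable. The blocks of $P_\ell$ are definable, and splits preserve this property. ∎

## 3 Closed Fragments

### 3.1 The Dichotomy

A *minor* of a shape is obtained by any number of the following steps: replace a subshape by one of its arguments, replace $\varphi\,U\psi$ by $F\psi$, or replace $\varphi\,R\,\psi$ by $G\psi$. The minors of a formula are those of its shape. A set $\Phi$ of shapes is a **closed fragment** if:

- **(C1)** every minor of a shape of $\Phi$ is in $\Phi$;
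- **(C2)** if $\theta\in\Phi$ is temporal and $\theta'$ is a proper temporal subshape of $\theta$, then $\theta\wedge\theta'\in\Phi$.

**Example 3.1.**

(a) Take any set of *unnested* shapes, in which no temporal operator lies in the scope of another. These sets describe the fragments of ECTL⁺ [8], among them CTL, CTL⁺ and ECTL. Condition (C2) is vacuous. Adding all minors does not change the expressive power. Indeed, filling its holes with constants makes any subshape constantly true or false, and a hole outside all temporal operators can be handled by a case distinction on the current state.

(b) Any set closed under minors and conjunction is a closed fragment. An example is the set of all shapes over a given set of temporal operators, with or without a bound on the nesting depth. Here $F$ is included with $U$ and $G$ with $R$, which adds no expressive power.

(c) Unions of closed fragments are closed. Every finite set of shapes lies in a finite closed fragment, formed by its minors and their pairwise conjunctions. ∎

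An operator on its own denotes the shape whose arguments are holes. For example, $R\wedge F$ is $(\Box\,R\,\Box)\wedge F\Box$. We also put
$$F_2=F(\Box\wedge F\Box),\qquad G_2=G(\Box\vee G\Box),\qquad G_3=G(\Box\vee G(\Box\vee G\Box)).$$
A closed fragment $\Phi$ is **wild** if both of the following conditions hold, and **tame** otherwise.

- **(W1)** None of $X$, $U$, $R\wedge F$, $R\wedge F^\infty$, $G_2\wedge F$ belongs to $\Phi$.
- **(W2)** One of $G\wedge F$, $G\wedge F^\infty$, $G^\infty\wedge F^\infty$ belongs to $\Phi$, or else $G^\infty\in\Phi$ and $G\notin\Phi$.

**Theorem 3.2.** *Fix a closed fragment $\Phi$.*

1. *If $\Phi$ is tame, an instance of GPT computes $P_\Phi$ in polynomial time.*
2. *If $\Phi$ is wild, deciding whether two states lie in the same block of $P_\Phi$ is coNP-hard, and coNP-complete if $\Phi$ is finite. Moreover, for each $\varepsilon>0$, no polynomial-time algorithm finds a strongly preserving partition with at most $n^{1-\varepsilon}|P_\Phi|$ blocks, unless P = NP.*

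The two parts are proved in Sections 4 and 5. The rest of this section provides the tools they share.

### 3.2 Prime Instances

An instance is *prime* if it is a conjunction of one or more temporal formulae.

**Lemma 3.3.** *Let $\Phi$ be closed.*

1. *For every instance $\varphi$, the set $E\varphi$ is a Boolean combination of $P$-sets and sets $E\varphi'$, where each $\varphi'$ is a prime instance whose shape is a minor of $\varphi$. Hence stability need only be checked on prime instances.*
2. *Let $U\notin\Phi$ and let $\alpha,\beta$ be temporal minors of a prime instance. If their root operators differ and are not the pair $G,R$, then $\alpha\wedge\beta\in\Phi$.*

*Proof.* (1) Put the outer Boolean structure in disjunctive normal form, distribute $E$ over $\vee$, and move the conjuncts that are $P$-sets out of $E$.

(2) The roots of $\alpha$ and $\beta$ come from distinct nodes of the shape. If these nodes lie in different conjuncts, use (C1). Otherwise both lie in one temporal conjunct $\theta\in\Phi$, and one of them is the root of a proper subshape $\theta'$. Then $\alpha\wedge\beta$ is a minor of $\theta\wedge\theta'$, which is in $\Phi$ by (C2). ∎

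### 3.3 Editing Traces

An instance can be evaluated on words over the alphabet $P$. A path, finite or infinite, *spells* every word that is stutter equivalent to its sequence of blocks. The *traces* of a state are the words spelled by its infinite paths.

For a formula $\varphi$ without $X$, write $w\preceq_\varphi v$ if every temporal subformula of $\varphi$ that holds on $w$ also holds on $v$. We usually omit the index. This relation is a preorder and contains stutter equivalence. If $w\preceq v$ and $w\models\varphi$, then $v\models\varphi$, provided that $\varphi$ is prime or $w_0=v_0$.

By the expansion laws of the temporal operators, the truth of a subformula on $xw$ is, for a fixed letter $x$, a monotone function of the truth of the temporal subformulae on $w$. Therefore
$$w\preceq v\ \Longrightarrow\ uw\preceq uv\qquad\text{for every finite word }u.$$
We use this implication without further mention.

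A word $w$ is *uniform* if $\mathrm{alph}(w)=\inf(w)$. A letter $z$ is *early* in $w$ if $z=w_k$ for some $k$ with $\mathrm{alph}(w^k)=\mathrm{alph}(w)$. Prefixing an early letter keeps all early letters early.

**Lemma 3.4.** *Let $\varphi$ contain neither $X$ nor $U$. In (b)–(f), assume also that it contains no $R$.*

- **(a)** *If $\varphi$ has no $F$, and all its limit subformulae that hold on $xw$ hold on $x^\omega$, then $xw\preceq x^\omega$.*
- **(b)** *If $\varphi$ has no $F$, then $zw\preceq w$.*
- **(c)** *If $F_2$ is not a minor of $\varphi$ and $z\in\inf(w)$, then $zw\preceq w$.*
- **(d)** *Let $w$ be uniform and $\mathrm{alph}(v)\subseteq\mathrm{alph}(w)$. If $\inf(v)=\mathrm{alph}(w)$, or if $\varphi$ has neither $F$ nor $F^\infty$, then $w\preceq v$.*
- **(e)** *If $G_2$ is not a minor of $\varphi$ and $z\in\mathrm{alph}(w)$, then $w\preceq zw$.*
- **(f)** *If $G_3$ is not a minor of $\varphi$ and $z$ is early in $w$, then $w\preceq zw$.*

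*Proof.* (a) By induction, each subformula true on $xw$ is true on $x^\omega$. Indeed, $G\chi$ and $\chi'R\,\chi$ imply $\chi$, and on $x^\omega$ they are equivalent to $\chi$.

(b) Limit formulae and formulae $G\chi$ are inherited by suffixes.

(c) As in (b), only subformulae with root $F$ need attention. It suffices to show that $zw\models\chi$ implies $w\models F\chi$ for each $\chi$ in the scope of an $F$. We use induction on $\chi$. If $\chi$ has no $F$, then by (b) it holds at every later occurrence of $z$. Otherwise $\chi$ is not a conjunction, as $F_2$ would then be a minor. Disjunctions follow by induction. If $\chi=G\chi'$, then $w\models\chi$. If $\chi=F\chi'$, then either $w\models\chi$ directly, or $zw\models\chi'$ and $w\models\chi$ by induction.

(d) Suppose that a subformula holds at a position of $w$ with letter $c$. We show by induction that it holds at all positions of $v$ with letter $c$, and at all positions of $v$ if it is temporal. Holes and Boolean connectives are immediate. If $G\chi$ or $G^\infty\chi$ holds somewhere in $w$, then by uniformity $\chi$ holds at an occurrence of every letter of $w$, hence everywhere in $v$. If $F\chi$ or $F^\infty\chi$ holds somewhere in $w$, then $\chi$ holds at an occurrence of some letter, and this letter recurs in $v$.

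(e), (f) Let $z=w_k$, with $\mathrm{alph}(w^k)=\mathrm{alph}(w)$ in case (f). We use induction on temporal subformulae. Limit formulae and formulae $F\chi$ are preserved by prefixing. If $w\models G\chi$, we must show that each conjunct $\chi'$ of $\chi$ holds on $zw$. For temporal $\chi'$ this follows by induction.

Otherwise $\chi'$ is a hole or a disjunction. It holds on $w^k$, which has the same first letter as $zw$, so it suffices to show $w^k\preceq_{\chi'}zw$. In case (e), $\chi'$ contains no $G$, so all its temporal subformulae are preserved by prefixing. In case (f), $G_2$ is not a minor of $\chi'$. Since $zw$ arises from $w^k$ by prefixing letters of $\mathrm{alph}(w^k)$, we can apply (e) to $\chi'$ repeatedly. ∎

## 4 An Efficient Instance of GPT for Tame Fragments

### 4.1 The Candidate Refiners

A block $y\ne[t]$ is an *exit* of the state $t$ if $t\in E([t]\,U\,y)$. We use three kinds of $P$-sets:

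- $Z_t$ is the union of the exits of $t$;
- $W_t$ is the union of the blocks that contain a state reachable from $t$;
- $M(y,d)$ is the union of the blocks met by every finite path from the block $y$ to the block $d$.

For distinct blocks $x,y$ let $e_{xy}=y\,R\,(x\cup y)$. A path starting in $x$ satisfies $e_{xy}$ iff it stays in $x$ forever or first leaves $x$ into $y$.

The *tests* of $P$ are those of the following formulae **whose shapes belong to $\Phi$**. Here $t$ ranges over states and $x,y,d$ over blocks.

- **(T1)** $Xx$, $\ Fx$, $\ Gx$, $\ F^\infty x$, $\ G^\infty x$, $\ x\,U\,y$, $\ G^\infty\overline{W_t}$.
- **(T2)** $e_{xy}$, $\ e_{xy}\wedge F\overline x$, $\ e_{xy}\wedge F^\infty\overline x$, $\ e_{xy}\wedge G^\infty\overline x$.
- **(T3)** $G\overline{Z_t}$, $\ G\overline{Z_t}\wedge F\overline{[t]}$, $\ G\overline{Z_t}\wedge G^\infty\overline{[t]}$.
- **(T4)** $G(d\vee G\overline d)\wedge F\overline d$.
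- **(T5)** $G(\overline{Z_t}\vee G\overline d)\wedge Fd$.
- **(T6)** $G(\overline{Z_t}\vee G\overline{[t]})\wedge F(\overline{[t]}\wedge F[t])$.
- **(T7)** $G((M(y,d)\cup x)\vee G\overline d)\wedge F(y\wedge Fd)$.
- **(T8)** $G(\overline{Z_t}\vee G(\overline y\vee G\overline d))\wedge F(y\wedge Fd)$.
- **(T9)** $\bigwedge_{y\in J}F^\infty y$, where $J\subseteq I$, $|J|=\min(\kappa,|I|)$, and $I$ is the set of blocks meeting some strongly connected component that contains a cycle.

In (T9), $\kappa\in\mathbb N\cup\{\infty\}$ is the supremum of the numbers $k$ such that the conjunction of $k$ copies of $F^\infty$ belongs to $\Phi$. If $F^\infty\notin\Phi$, we put $\kappa=0$ and omit (T9).

```
P := P_ℓ;
while Eφ is not a P-set for some test φ of P do
    split P by φ;
endwhile
output P;
```

In Sections 4.2–4.4, $P$ is the output of this algorithm. Thus states in the same block agree on $E\varphi$ for every test $\varphi$. We say that a state *fails* $\varphi$ if it is not in $E\varphi$.

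### 4.2 Next, Until and Release

Call a partition *exit-uniform* if states in the same block have the same exits.

**Lemma 4.1.** *$P$ is stable if $X\in\Phi$ or if $P$ is exit-uniform. The latter holds if $U\in\Phi$ or $R\wedge F\in\Phi$.*

*Proof.* If $X\in\Phi$, the tests $Xx$ make $P$ a bisimulation, so states in the same block have the same sequences of blocks. The last claim holds because, on $x$, both $x\,U\,y$ and $e_{xy}\wedge F\overline x$ test whether $y$ is an exit.

Let $X\notin\Phi$ and let $P$ be exit-uniform. Suppose that $[s]=[t]$ and that a trace $w$ of $s$ satisfies an instance $\varphi$. Every change of block in $w$ can be followed from $t$. So $w$ is a trace of $t$, except possibly when $w=uc^\omega$. In that case $t$ has a finite path spelling $uc$ and ending in some $t'\in c$, and some state of $c$ lies in $EGc$.

If $G\in\Phi$, then $t'\in EGc$ by (T1), and we are done. Otherwise $\varphi$ has neither $G$ nor $R$. By (T1), $t'$ has a trace $v$ that satisfies $G^\infty c$ if $G^\infty\in\Phi$, and $F^\infty c$ if $F^\infty\in\Phi$. By induction, each subformula true on $c^\omega$ is true on $v$: the formulae $F\chi$ and $\chi'U\chi$ follow from $\chi$, and on $c^\omega$ they are equivalent to it. Hence the trace $uv$ of $t$ satisfies $\varphi$. ∎

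Until the end of Section 4.4 we assume that $X$, $U$ and $R\wedge F$ are not in $\Phi$.

**Lemma 4.2.** *If $R\wedge F^\infty\in\Phi$, then $P$ is stable. In any case, $E\varphi$ is a $P$-set for every prime instance $\varphi$ that contains $R$.*

*Proof.* We may assume $R\in\Phi$, hence $G\in\Phi$. Suppose that $xyw'$ is a trace, $x\ne y$, and $y$ is not an exit of some $t'\in x$. A path from $t'$ satisfies $e_{xy}$ only by staying in $x$. So (T2) gives:

1. $t'\in EGx$;
2. if $R\wedge F^\infty\in\Phi$, then $\inf(w')=\{x\}$;
3. if $R\wedge G^\infty\in\Phi$, then $x\in\inf(w')$.

First let both $R\wedge F^\infty$ and $F$ belong to $\Phi$. Suppose that $y$ is an exit of $s\in x$ but not of $t'\in x$. Take a path from $s$ that exits to $y$ and then visits all states of a bottom strongly connected component infinitely often. By (2), this component lies inside $x$. Its states fail $Fy$ while $s$ does not, contradicting (T1). Hence $P$ is exit-uniform, and Lemma 4.1 applies.

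Two cases remain. In the first, $R\wedge F^\infty\in\Phi$, $F\notin\Phi$, and $\varphi$ is any instance. In the second, $R\wedge F^\infty\notin\Phi$ and $\varphi$ is prime and contains $R$. By Lemma 3.3, $\varphi$ then has neither $F$ nor $F^\infty$, and it has $G^\infty$ only if $R\wedge G^\infty\in\Phi$.

Let $[s]=[t]$, and let a trace $w$ of $s$ satisfy $\varphi$. Follow its changes of block from $t$. If all of them can be followed, then $w$ is a trace of $t$, using a test $Gx$ if $w$ is eventually constant. Otherwise $w=uxyw'$, and we get stuck in a state $t'\in x$. By (1), $ux^\omega$ is a trace of $t$. By (2) in the first case and (3) in the second, the limit subformulae true on $w$ are true on $x^\omega$. Lemma 3.4(a) gives $ux^\omega\models\varphi$. ∎

### 4.3 Invariants and Eventualities Taken Separately

The following induction is used twice. Let $\varphi$ be prime, let $s_0s_1\cdots$ be an ultimately periodic path satisfying $\varphi$, and put $w_i=[s_i]$. Call position $i$ *matched* if every $t\in w_i$ has a trace $v$ with $w^i\preceq v$. To show that $E\varphi$ is a $P$-set, it suffices to match position $0$ of every such path.

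We first match the positions of the periodic part. We then match an earlier position $i$, assuming that all later positions are matched. This is trivial if $w_i=w_{i+1}$. Otherwise it suffices to establish the following for each $t\in w_i$:

> **(∗)** For some $k>i$, the state $t$ has a finite path spelling a word $uw_k$ such that $w^i\preceq uw^k$.

Indeed, since $k$ is matched, this path extends to one that spells $uv$ with $w^k\preceq v$.

**Lemma 4.3.** *Let $\varphi$ be a prime instance that contains $G$ and no temporal operators other than $G$ and $G^\infty$. Then $E\varphi$ is a $P$-set. In particular, if $G\in\Phi$, then $EGQ$ is a $P$-set for every $P$-set $Q$.*

*Proof.* A path from $t$ that avoids $Z_t$ stays in $[t]$. So by the test $G\overline{Z_t}$, either $t\in EG[t]$ or every path from every state of $[t]$ meets $Z_t$.

Let $I$ be the set of blocks of the periodic part. It follows that every state in a block of $I$ can stay in its block forever or has an exit in $I$. Each such state therefore has a trace over $I$, and Lemma 3.4(d) matches the periodic part.

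For the step, let $t\in x=w_i$. If $s_k\in Z_t$ for some $k>i$, then $w^i\preceq xw^k$ by Lemma 3.4(b), which gives (∗). Otherwise $t\in EGx$. If $\varphi$ contains $G^\infty$, then $G\wedge G^\infty\in\Phi$ by Lemma 3.3. Since $t$ fails $G\overline{Z_t}\wedge G^\infty\overline x$, so does $s_i$, and hence $x\in\inf(w)$. Whether or not $\varphi$ contains $G^\infty$, Lemma 3.4(a) now gives $w^i\preceq x^\omega$. ∎

**Lemma 4.4.** *Suppose that (W2) fails. Then $E\varphi$ is a $P$-set for every instance $\varphi$ without $G$ and $R$.*

*Proof.* We use induction on the size of $\varphi$, which we may take to be prime. Write $\varphi=F\chi_1\wedge\dots\wedge F\chi_k\wedge\tau$, where $\tau$ is a conjunction of limit formulae. If $k\ge1$, distinguishing which eventuality is met first gives
$$E\varphi=\bigcup_j EF\,E\Big(\chi_j\wedge\bigwedge_{l\ne j}F\chi_l\wedge\tau\Big).$$
The inner sets are $P$-sets by (C1) and induction. Since $EF$ distributes over unions, the tests $Fx$ finish this case.

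If $k=0$, all conjuncts have the same root, because $G^\infty\wedge F^\infty\notin\Phi$. Let $s\in E\varphi$ and $[s]=[t]$.

Suppose that the root is $F^\infty$. A witness from $s$ ends in a strongly connected component. For each of the at most $\kappa$ conjuncts, choose a block that meets this component and lies in the argument of the conjunct. Some test (T9) of the component includes all the chosen blocks. This test implies $\varphi$, and $s$ has a path satisfying it. So $t\in E\varphi$.

Suppose that the root is $G^\infty$. Then $\varphi$ is equivalent to some $G^\infty Q$, and $G\in\Phi$. Since $t$ fails $G^\infty\overline{W_t}$, the witness from $s$ visits $W_t$ infinitely often. So $t$ reaches a block that meets $EGQ$. By Lemma 4.3 this block is contained in $EGQ$, and therefore $t\in E\varphi$. ∎

### 4.4 Nested Invariants

Throughout this subsection, $G_2\wedge F\in\Phi$, so $G\wedge F$ and $G$ are also in $\Phi$. A block is *persistent* if every path that visits it does so infinitely often, and *transient* otherwise.

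**Lemma 4.5.** *Let $d$ be transient and $y$ persistent.*

1. *Every state of $d$ has a path that leaves $d$ and never returns.*
2. *If $[s]=[t]\ne d$, every finite path from $s$ to $d$ meets $Z_t$.*
3. *$E(Q\,U\,d)$ is a $P$-set for every $P$-set $Q$.*
4. *If some path from $y$ visits a block $z$, then every path from every state of $z$ visits $y$.*

*Proof.* (1) Some state of $d$ has such a path, and (T4) tests this property on $d$.

(2) The state $t$ fails (T5), since on its way to $d$ it must leave its block through $Z_t$. A path from $s$ to $d$ that avoids $Z_t$, extended by (1), would satisfy (T5).

(3) Let $s\in E(Q\,U\,d)$ and $[s]=[t]$. We use induction on the length of a finite witness from $s$. The case $s\in d$ is trivial. Otherwise $[t]\subseteq Q$, and by (2) the witness meets $Z_t$ in a state $s'$ that has a shorter witness. By induction $[s']\subseteq E(Q\,U\,d)$, and $[s']$ is an exit of $t$.

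(4) Since $y$ is persistent, the visited state of $z$ is not in $EG\overline y$. This is a $P$-set by Lemma 4.3. ∎

The next lemma shows that all routes of a certain kind use the same blocks. This is why polynomially many tests (T7) suffice.

**Lemma 4.6.** *Suppose also that $G_2\wedge F_2\in\Phi$, and let $d$ be transient.*

1. *If a finite path starts in $d$, leaves $d$ and returns to $d$, avoiding a block $o$, then $d\subseteq EG\overline o$.*
2. *Let $\rho$ be a finite path from a persistent block $y$ to $d$. Suppose that $\rho$ meets $y$ only in its first state, and that all its states except the last lie in persistent blocks. Then $M(y,d)$ is the union of the blocks met by $\rho$.*

*Proof.* (1) Let $t\in d$. It fails (T6), since it can leave $d$ only through $Z_t$. If the given path avoided $Z_t$, its extension by Lemma 4.5(1) would satisfy (T6). So the path meets an exit of $t$. By Lemma 4.5(3), this exit is contained in $E(\overline o\,U\,d)$. Thus every state of $d$ can leave $d$ and return while avoiding $o$, and this can be repeated forever.

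(2) One inclusion holds by definition. For the other, suppose that $\rho$ meets a block $z$ outside $M(y,d)$. Then $z\ne y,d$, so $z$ is persistent. Some path from $y$ to $d$ avoids $z$, and a suffix of $\rho$ leads from $z$ to $d$ avoiding $y$. By Lemma 4.5(3),
$$y\subseteq E(\overline z\,U\,d)\qquad\text{and}\qquad z\subseteq E(\overline y\,U\,d).$$
Let $s\in d$ be the last state of $\rho$. By persistence, every path from $s$ visits both $y$ and $z$. Follow one until it first meets one of these blocks, and let $o$ be the other. From there we can return to $d$ avoiding $o$. By (1), $s\in EG\overline o$, a contradiction. ∎

**Lemma 4.7.** *$E\varphi$ is a $P$-set for every prime instance $\varphi$ without $R$.*

*Proof.* We use the induction of Section 4.3.

*The periodic part.* Let $I$ be its set of blocks and $Q=\bigcup I$. By Lemma 4.3, $Q\subseteq EGQ$. From every state of $Q$, each block of $I$ can be reached inside $Q$. For transient blocks this is Lemma 4.5(3), and for persistent blocks it follows from Lemma 4.5(4). Visiting the blocks in turn forever, or using $EGQ$ if $|I|=1$, gives a trace $v$ with $\mathrm{alph}(v)=\inf(v)=I$. Lemma 3.4(d) then matches the periodic part.

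*The step.* Let $x=w_i$, $y=w_{i+1}\ne x$ and $t\in x$. If $y$ is an exit of $t$, then (∗) holds trivially, so assume that it is not. Then $y$ is persistent, by Lemma 4.5(2) applied to the path $s_is_{i+1}$. Let $j>i$ be least such that $d=w_j$ is transient, with $j=\infty$ if there is no such position. The letters $w_k$ with $i<k<j$ all belong to $\inf(w)$.

*Case 1: $j=\infty$, or $G_2$ is not a minor of $\varphi$.* The state $t$ fails the test $G\overline{Z_t}\wedge F\overline x$, hence so does $s_i$. Thus $t$ has an exit $w_k$ with $k>i$. By Lemma 4.3, each state of $w_k$ has a path over $\mathrm{alph}(w^{i+1})$. By Lemma 4.5(4), that path visits $y$. So $t$ has a finite path spelling $xuy$, with $u$ over $\mathrm{alph}(w^{i+1})$.

If $j=\infty$, then $w^{i+1}$ is uniform, and Lemma 3.4(d) gives $w^{i+1}\preceq uw^{i+1}$. Otherwise Lemma 3.4(e) gives the same. Hence $w^i\preceq xuw^{i+1}$, which is (∗).

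*Case 2: $j<\infty$, and $F_2$ is not a minor of $\varphi$.* By Lemma 3.4(c), $w^i\preceq xw^k$ whenever $i<k\le j$. If $d=x$, then (∗) holds with $k=j$ and the path consisting of $t$ alone. If $d\ne x$, then by Lemma 4.5(2) some $w_k$ with $i<k\le j$ is an exit of $t$, and (∗) holds again.

*Case 3: $j<\infty$, and both $G_2$ and $F_2$ are minors of $\varphi$.* By Lemma 3.3, $G_2\wedge F_2\in\Phi$. Let $\rho$ be the segment of the witness path from its last $y$-state before position $j$ up to $s_j$. By Lemma 4.6(2), $M=M(y,d)$ is the union of the blocks of $\rho$. All these blocks are early in $w^{i+1}$.

By Lemma 4.5(2), $\rho$ meets an exit of $s_{i+1}$. By Lemma 4.5(3), this exit is contained in $E((M\setminus y)\,U\,d)$. So there is a path $\pi$ that goes from $s_i$ to $s_{i+1}$, stays in $y$ for a while, runs inside $M\setminus y$ to $d$, and then leaves $d$ for good.

The path $\pi$ satisfies the formula (T8). Indeed, $x$ and $y$ are disjoint from $Z_t$, and after its first run in $y$ the path sees $y$ only when it has left $d$ for good. The state $t$ fails (T8), because it must pass through $Z_t$ before reaching $y$. Hence (T8) is not a test, which means that $G_3\wedge F_2\notin\Phi$. By Lemma 3.3, $G_3$ is not a minor of $\varphi$, so Lemma 3.4(f) is available.

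The path $\pi$ also satisfies the test (T7). Therefore $t$ can reach $y$ inside $M\cup x$. Stop such a path at its first visit to $y$. It spells $u'xu''y$, where $u''$ does not contain $x$, and $u'$ is empty unless the path leaves $x$ and returns. The letters of $u''$ are blocks of $M$, so Lemma 3.4(f) gives
$$w^i\preceq v,\qquad\text{where }v=xu''w^{i+1}.$$
If $u'$ is empty, this is (∗).

Otherwise the path leaves $x$, passes through a block $z\subseteq M$ and returns to $x$, all while avoiding $y$. If $x$ were transient, Lemma 4.6(1) would give $x\subseteq EG\overline y$. Some state of $z$ would then have a path avoiding $y$, contradicting Lemma 4.5(4). So $x$ is persistent, and $\mathrm{alph}(v)=\mathrm{alph}(w^{i+1})$. Thus $x$ and all blocks of $M$ are early in $v$. Lemma 3.4(f) gives $v\preceq u'v$, and (∗) follows. ∎

### 4.5 Correctness and Complexity

**Theorem 4.8.** *If $\Phi$ is a tame closed fragment, the algorithm outputs $P_\Phi$. It runs in time $O(n^4m)$ if $\kappa\le3$ or $\kappa=\infty$, and in time $O(n^{\kappa+1}m)$ otherwise.*

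*Proof.* By Lemma 2.1 it suffices to show that the output is stable. If $\Phi$ contains $X$, $U$, $R\wedge F$ or $R\wedge F^\infty$, this follows from Lemmas 4.1 and 4.2. Otherwise consider a prime instance $\varphi$. If it contains $R$, use Lemma 4.2. If it does not and $G_2\wedge F\in\Phi$, use Lemma 4.7.

In the remaining case (W1) holds, so (W2) fails. If $\varphi$ contains $G$, then by Lemma 3.3 it contains neither $F$ nor $F^\infty$, and Lemma 4.3 applies. If it does not, Lemma 4.4 applies.

There are at most $n$ rounds. In each round, all sets $Z_t$, $W_t$ and $M(y,d)$ are found by $O(n^2)$ graph searches. There are $O(n^3)$ tests (T1)–(T8), each evaluated in $O(m)$ time. There are at most $n^\kappa$ tests (T9) if $\kappa$ is finite, and at most $n$ otherwise. Each of these is evaluated in $O(m)$ time from the strongly connected components. ∎

This proves Theorem 3.2(1).

## 5 Lower Bounds for Wild Fragments

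We reduce from the coNP-complete problem of deciding whether a formula $D$ in disjunctive normal form is a tautology. Let $D$ have $k\ge1$ variables and consistent terms $D_1,\dots,D_q$, with $q\ge1$. We use labels $x$, $y$ and $a_i^b$, for $1\le i\le k$ and $b\in\{0,1\}$, and identify each label with its block in $P_\ell$. An *assignment* is a word $\mathbf a=a_1^{b_1}\cdots a_k^{b_k}$.

The structure $K(D)$ has two states $h_0,h_1$ labelled $x$, and one state $g$ labelled $y$. For $0\le j\le q$ it has states $(j,i,b)$ labelled $a_i^b$. When $j\ge1$, we keep only the values $b$ that $D_j$ allows for variable $i$. The transitions are:

- self-loops on $h_0$ and $h_1$, and $h_1\to g$;
- from each of $h_0,h_1,g$ to every state $(j,1,b)$;
- for $i<k$, from $(j,i,b)$ to every state $(j,i+1,b')$ and every state $(0,i+1,b')$;
- $(0,k,b)\to h_0$, and $(j,k,b)\to h_1$ for $j\ge1$.

The initial state is $h_0$. Any assignment can be traversed, but the traversal can end in $h_1$ exactly when the assignment satisfies $D$.

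The structure $K'(D)$ is the restriction of $K(D)$ to $h_1$ and the states with $j\ge1$, with the self-loop removed. Its initial state is $h_1$.

Let $\top$ be the formula with a single empty term, and let $\Phi$ be wild. If $\Phi$ contains one of the three conjunctions in (W2), let $K_D$ be the disjoint union of $K(D)$ and $K(\top)$. Otherwise let $K_D$ be the disjoint union of $K'(D)$ and $K'(\top)$. Call the two initial states $s_D$ and $s_\top$.

**Lemma 5.1.** *If $D$ is not a tautology, then some instance $\varphi$ over $P_\ell$ has $s_\top\in E\varphi$ and $s_D\notin E\varphi$.*

*Proof.* Let $\mathbf a$ falsify $D$, and let $Q$ consist of the states labelled by $x$, $y$ or a letter of $\mathbf a$. In $K(D)$, every assignment traversed inside $Q$ ends in $h_0$. Hence $s_D$ fails each of
$$GQ\wedge Fy,\qquad GQ\wedge F^\infty y,\qquad G^\infty Q\wedge F^\infty y.$$
The trace $x\,\mathbf a\,(xy\,\mathbf a)^\omega$ of $s_\top$ satisfies all three. In the primed structures, $G^\infty Q$ holds on the trace $(x\,\mathbf a)^\omega$ of $s_\top$ and on no path of $K'(D)$. ∎

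**Lemma 5.2.** *If $D$ is a tautology, then $P_\ell$ is stable on $K_D$, and $s_D$ and $s_\top$ have the same traces.*

*Proof.* Consider first the primed structures, so that $\Phi$ has none of $X,U,G,R$. Both initial states have exactly the label sequences $x\,\mathbf a_1x\,\mathbf a_2\cdots$. Both components are strongly connected. So if $w$ is the label sequence of any path, each state labelled $w_0$ has a trace with suffix $w$. All temporal subformulae are preserved by prefixing, and stability follows.

Now consider $K(D)$ and $K(\top)$. Label sequences of paths are walks in the graph with edges
$$x\to x,\quad x\to y,\quad x\to a_1^b,\quad y\to a_1^b,\quad a_i^b\to a_{i+1}^{b'},\quad a_k^b\to x.$$
Every infinite walk visits $x$ infinitely often. Call it *cautious* if its first run of $x$'s is not followed by $y$.

A cautious walk is a trace of every state that carries its first label. Up to the first $x$, use successors with $j=0$. Traverse each later assignment through a term that it satisfies, so as to arrive in $h_1$. In particular, the label sequences of both initial states are exactly the cautious walks from $x$.

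It remains to show the following. For each prime instance $\varphi$ and each walk $w$, there is a cautious walk $w'$ with the same first letter and $w\preceq w'$. If $w$ is not cautious, write $w=uxv$, where $ux$ ends with the first run of $x$'s and $v=y\,\mathbf a\,x\cdots$. By (W1) and Lemma 3.3 there are three cases.

- *$\varphi$ contains $R$.* Then it contains neither $F$ nor $F^\infty$. Since $x\in\inf(w)$, Lemma 3.4(a) gives $w\preceq ux^\omega$.
- *$\varphi$ contains $F$ but not $R$.* Then $G_2$ is not a minor of $\varphi$. Lemma 3.4(e) gives $w\preceq ux\,\mathbf a\,xv$.
- *$\varphi$ contains neither.* Choose a uniform suffix $v'$ of $v$ that begins with $x$. By Lemma 3.4(b), $w\preceq uxv'$. This suffices if $v'=x^\omega$. Otherwise $v'$ contains an assignment $\mathbf a'$, and Lemma 3.4(d) gives $w\preceq ux\,\mathbf a'v'$.

In each case the resulting walk is cautious. ∎

*Proof of Theorem 3.2(2).* By Lemmas 2.1, 5.1 and 5.2, the states $s_D$ and $s_\top$ are equivalent iff $D$ is a tautology. This gives coNP-hardness. If $\Phi$ is finite, inequivalence is certified by a sequence of fewer than $n$ splits, which can be checked in polynomial time.

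For the approximation bound, assume $\varepsilon\le1$. Let $N$ be the number of states of $K_D$, and put $r=\lceil(2/\varepsilon)\log_2N\rceil$. Take $r$ copies of $K_D$ with disjoint sets of labels. For each $S\subseteq\{1,\dots,r\}$, add a state $t_S$ with transitions to $s_D$ in every copy and to $s_\top$ in the copies indexed by $S$. Give all the states $t_S$ one new label. The resulting structure has polynomial size.

If $D$ is a tautology, all the $t_S$ have the same traces, so $P_\ell$ is stable and $|P_\Phi|\le rN+1$. If not, take the formula of Lemma 5.1 for copy $l$ and add the new states to $Q$. The state $t_S$ has a path satisfying it iff $l\in S$. Hence every strongly preserving partition has at least $2^r$ blocks.

For large $N$ we have $n=2^r+rN\le2^{r+1}$, and therefore
$$n^{1-\varepsilon}(rN+1)\le2^{r+1}N^{-2}(rN+1)<2^r.$$
So an approximation algorithm would output fewer than $2^r$ blocks exactly when $D$ is a tautology. ∎

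## 6 Applications

### 6.1 Fairness and Nesting

The following cases are read off from Theorem 3.2 and Example 3.1. Every language includes the Boolean connectives on state formulae.

| Temporal part of the language | State equivalence |
|---|---|
| $AF^\infty\psi$ | coNP-complete |
| $AF^\infty\psi$ and $EG\psi$ | polynomial |
| $E(G\psi_1\wedge F^\infty\psi_2)$, that is, fair $EG$ | coNP-complete |
| $EF\psi$ and $EG\psi$ | polynomial |
| $E(G\psi_1\wedge F\psi_2)$ | coNP-complete |
| all path formulae over $F,G$ of nesting depth one | coNP-hard |
| all path formulae over $F,G$ of depth at most $k$, for $2\le k\le\infty$ | polynomial |

The proof also shows that the largest of the last languages has the distinguishing power of one operator.

**Corollary 6.1.** *On finite structures, CTL\* with only the path operators $F$ and $G$ induces the same equivalence as the language generated by*
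$$E\big(G(\psi_1\vee G(\psi_2\vee G\psi_3))\wedge F(\psi_4\wedge F\psi_5)\big).$$

*Proof.* Up to equivalence, each test for the larger language is an instance of $G_3\wedge F_2$, possibly with some holes filled by $\emptyset$ or $\Sigma$. So the blocks produced by the algorithm are definable in the smaller language. ∎

### 6.2 Fragments of CTL in Paige–Tarjan Time

The operator fragments of CTL are generated by the subsets of $\{X,F,G,U,R\}$, where $ER$ is dual to $AU$. All are tame. We now ask which of them allow the $O(m\log n)$ bound, assuming that $P_\ell$ is given.

We use two known algorithms with this bound. The first computes bisimulation equivalence [13]. The second computes the coarsest exit-uniform refinement of a partition [9]. It can also enforce that the states of each block $x$ agree on $EGx$.

**Theorem 6.2.** *Let $\Phi$ be the closed fragment generated by a nonempty set $O\subseteq\{X,F,G,U,R\}$.*

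1. *If $O$ contains $X$ or $U$, or contains $R$ but not $F$, then $P_\Phi$ is computable in $O(m\log n)$ time.*
2. *In all other cases, an $O(m^{1+\varepsilon})$ algorithm for $P_\Phi$ would detect triangles in graphs with $m$ edges in time $O((m\log m)^{1+\varepsilon})$.*

*Proof.* (1) If $X$ or $U$ is present, the cited algorithms apply by the proof of Lemma 4.1.

Otherwise $\Phi=\{\Box,G,R\}$. In linear time, split each $B\in P_\ell$ into $B'=EGB$ and $B\setminus B'$, obtaining a partition $P_1$. Replace the outgoing transitions of all states in the sets $B'$ by self-loops. Let $P$ be the coarsest exit-uniform refinement of $P_1$ in this modified structure. Each nonempty $B'$ remains a block.

In the original structure, $B'\subseteq EGB'$. Every other block of $P$ contains no infinite path, and its states have the same exits. So the tests $Gx$ and $e_{xy}$ do not split $P$. These are the only tests that Lemma 4.2 uses for this fragment, and $GQ$ is equivalent to $\emptyset\,R\,Q$. Hence $P$ is stable and refines $P_\Phi$.

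Conversely, $P_\Phi$ refines $P_1$. On a block $x\subseteq B\setminus B'$ of $P_\Phi$, the formula $e_{xy}$ tests whether $y$ is an exit. So $P_\Phi$ is exit-uniform in the modified structure, and it refines $P$.

(2) Let $H$ be a simple undirected graph with vertex set $V$ and no isolated vertices.

Suppose that $F\in O$. For each $v\in V$ create states $v_1,v_2,v_3$, all with distinct labels. Add $u_1\to v_2$ and $u_2\to v_3$ whenever $u$ and $v$ are adjacent. For each edge $uv$, create two states $s,t$ with a common fresh label and transitions $s\to u_1$, $t\to u_1$ and $t\to v_3$. Put a self-loop on every state.

Then $EGQ=E(Q'R\,Q)=Q$, so only $EF$ matters. If $uv$ lies in no triangle, $EFv_3$ separates $s$ from $t$. If it lies in a triangle, the partition whose only non-singleton block is $\{s,t\}$ is stable. So $P_\Phi$ reveals which edges lie in triangles.

The remaining case is $O=\{G\}$. Use the labels $V\cup\{o\}$. Take a balanced binary tree with leaf set $V$, directed away from the root, and label all its nodes $o$. Subdivide the edge to each child by states that carry, as labels, the leaves below its sibling. The path from the root to the leaf $v$ then carries every label except $v$.

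Take a second copy with all transitions reversed. Connect the leaves of the first tree to those of the second through two further layers of $o$-labelled copies of $V$, following the edges of $H$ in each of the three steps. Add a transition from the second root to the first. The structure has $O(m\log m)$ transitions, where $m$ is the number of edges of $H$.

A round from the first root back to itself misses the label $v$ iff it uses the leaf $v$ in both trees. Such a round exists iff $v$ lies in a triangle. If $H$ has no triangle, every path sees every label infinitely often, so $P_\ell$ is stable. If $v$ lies in a triangle, the first root is in $EG\overline v$, while the leaves $u\ne v$ of the second tree are not. Thus $P_\Phi=P_\ell$ iff $H$ is triangle-free. ∎

In particular, a logarithmic version of the $O(mn)$ algorithm for $EF$ in [15] would detect triangles in near-linear time. The standard bound for that problem is $O(m^{2\omega/(\omega+1)})$ [1], where $\omega\ge2$ is the exponent of matrix multiplication.

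## 7 Related Work

The closest work is that of Ranzato and Tapparo [15]. The refinement scheme, Lemma 2.1 and the idea of searching only a sufficient subfamily of refiners are theirs. Dams [6] gave an earlier generic algorithm, parameterized by a notion of splitter. Neither work classifies languages by complexity. The cases with $X$ or $U$ rest on the classical logical characterizations of bisimulation and stuttering equivalence [4, 7] and on the algorithms in [9, 10, 13]. Coalgebraic partition refinement [18] generalizes Paige–Tarjan in another direction, by varying the type of system.

Fragments of CTL\* defined by their path modalities were studied for their expressive power by Emerson and Halpern [8] and by Rabinovich and Maoz [14]. Complexity classifications of fragments exist for problems such as satisfiability and model checking; see [12] and the survey [3]. In those problems the formula is an input, whereas here the language is fixed and all its formulae are considered at once. We know of no earlier classification for state equivalence.

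Kanellakis and Smolka [11] showed that the finite approximants of observational equivalence are harder to decide than their limit. Those approximants bound the branching depth, while our languages nest path quantifiers freely. Aziz et al. [2] characterize the equivalences induced by CTL and CTL\* when fairness constraints belong to the structure rather than to the formula.

Two ingredients of our proofs are classical. Lemma 3.4(d) is a form of the observation behind Sistla and Clarke's analysis of the logic with $F$ alone [16]. Encoding a propositional formula by parallel acyclic paths, one per term, goes back to hardness proofs for star-free expressions [17].

## 8 Conclusion and Future Work

Unless P = NP, GPT is polynomial on every closed fragment of CTL\* for which any algorithm is, and on the other closed fragments even a coarse approximation is intractable. The boundary is described by ten shapes, and adding operators can cross it in either direction.

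Several questions remain. Our classification does not cover sets of nested shapes that violate (C1) or (C2), and our lower bounds use an unbounded number of labels. For infinite wild fragments we prove hardness but no matching upper bound. The exponent in Theorem 4.8 is unlikely to be optimal, and it would be useful to extend Theorem 6.2 to all tame fragments. Finally, GPT also works on disjunctive abstract domains, where it computes simulation preorders [15]. The corresponding classification of negation-free fragments is left open.
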